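**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Nearly Optimal First-Order Method for Optimization with a Fixed Number of Possibly Degenerate Inequality Constraints

A deterministic first-order method for nonconvex optimization with $m$ inequality constraints is presented. It starts from any point and uses no penalty parameter. We assume known bounds on the functions and their first two derivatives near a level set, and on the Lipschitz constant of the Hessians. For fixed $m$, and with no constraint qualification, the method finds an $\varepsilon$-Fritz John point or an $\varepsilon$-stationary point of the constraint violation in $O(\varepsilon^{-7/4}\ln^{m+3}(1/\varepsilon))$ function and gradient evaluations, independently of the dimension. Under a uniform extended Mangasarian–Fromovitz condition it finds an $\varepsilon$-KKT point at the same rate. The exponent $7/4$ is optimal. For every larger exponent, the bound can be made polynomial in $m$. Only evaluations are counted, and exact arithmetic is assumed.

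## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{P}$$

where $f,g_j:R^n\to R$ are smooth and may all be nonconvex. The constraint violation is $\theta(x)=\max_{j\in I}[g_j(x)]_+$, where $[\cdot]_+=\max\{\cdot,0\}$. An *evaluation* is the computation of the values and gradients of $f,g_1,\dots,g_m$ at one point.

Jin [1] proposed a sequential quadratic programming method for (P) that needs neither a feasible initial point nor a penalty merit function. Following Pantoja and Mayne [2], it relaxes all linearized constraints by one slack variable, so that the subproblem is always consistent. Steps are accepted by a filter [3, 4]. The analysis gives no rate, and it assumes that the gradients $\{\nabla g_j(x):g_j(x)=\theta(x)\}$ are linearly independent throughout a set containing the iterates. This raises two questions. How many evaluations does a method with these aims need? Does the answer depend on linear independence?

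Cartis, Gould, and Toint [5, 6] showed that first-order methods reach approximate critical points of constrained problems in $O(\varepsilon^{-2})$ evaluations. Without constraints one can do better when the Hessian is Lipschitz continuous. Carmon et al. [7] obtained the order $\varepsilon^{-7/4}$ up to a logarithm, and Li and Lin [8] removed the logarithm; see also [9]. Zhou [10] proved that $7/4$ is the optimal dimension-free exponent for deterministic methods, and Zhang et al. [11] treated randomized ones.

Up to logarithms, this faster rate has been extended to bound constraints [12] and to manifolds [13], where the feasible set is regular and known in advance. For general nonconvex inequalities, Hinder and Ye [14] find approximate Fritz John points by solving $O(\varepsilon^{-7/4})$ trust region subproblems. Their method uses full Hessians, each of which would cost $n$ gradient differences. On the negative side, [15] proves an $\Omega(\varepsilon^{-2})$ bound on objective evaluations despite higher-order smoothness, using polytopes whose number of facets grows with the number of queries. We know of no published first-order method that attains the dimension-free exponent $7/4$ for a fixed number of general nonconvex inequalities without linear independence.

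In this paper we give such a method. Let $\Delta$ be the simplex of vectors $\mu=(\mu_0,\dots,\mu_m)\ge0$ with sum one. The method returns $x$ and $\mu\in\Delta$ with

$$\Big\|\mu_0\nabla f(x)+\sum_{j\in I}\mu_j\nabla g_j(x)\Big\|\le\varepsilon,\qquad \mu_0\theta(x)+\sum_{j\in I}\mu_j\big(\theta(x)-g_j(x)\big)\le\varepsilon .\tag{1}$$

Moreover, either $\theta(x)\le\varepsilon$, and we call $x$ an *$\varepsilon$-Fritz John point*, or $\mu_0=0$, and we call $x$ an *$\varepsilon$-stationary point of the violation*. Under the boundedness and smoothness assumptions (A1) and (A2) of Section 4, we prove the following.

(i) For fixed $m$, the method needs $O(\varepsilon^{-7/4}\ln^{m+3}(1/\varepsilon))$ evaluations, with no constraint qualification and no dependence on $n$.

(ii) For fixed $\delta>0$, another choice of one parameter gives $O(m^{11+\lceil4/\delta\rceil}\varepsilon^{-7/4-\delta})$ evaluations.

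(iii) If the most violated constraints have uniformly *positively* independent gradients, the same bounds hold for $\varepsilon$-KKT points.

Together with [10], these results show that a fixed number of inequalities, however degenerate, does not change the optimal exponent for the criterion (1).

The obstacle is that accelerated methods need a Hessian that is nearly constant over many steps. Without linear independence, the multipliers can change by a constant over an arbitrarily short distance, and so can the Hessian of the Lagrangian. We therefore keep a probability distribution on the multipliers. If the Lagrangian has many directions of negative curvature near the mean, a fixed fraction of the distribution is cut off. Otherwise, one small subspace solves the Lagrangian equations for all multipliers near the mean at once. A single potential decreases in both cases.

Several ingredients come from earlier work. The outer iteration is a two-phase method of centers [16]. The potential is the log-partition function behind the entropic barrier [17], and the cuts are in the spirit of center-of-gravity methods [18]. The subspace is a polynomial reduced basis [19], computed by assuming convexity until it is refuted, as in [7]. Multipliers whose Lagrangian Hessian has bounded index occur in the theory of degenerate extrema [20]. Our cut adapts a construction of Knill, Laflamme, and Viola [21].

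Section 2 develops the localization technique, and Section 3 states the algorithm. The complexity bounds are proved in Section 4, and their sharpness in Section 5. Section 6 discusses the limits of the result.

## 2. The Structure of the Multiplier Localization Technique

Each iteration works with the always consistent subproblem of minimizing $t$ subject to $q_j(d)\le t$, where

$$q_j(d)=a_j+c_j^Td+\tfrac12d^TH_jd,\qquad j=0,\dots,m .$$

The numbers $a_j$ and vectors $c_j$ are known. The symmetric matrices $H_j$ are available only through *products* $w\mapsto(H_0w,\dots,H_mw)$. For an accuracy parameter $\kappa$, we suppose that

$$0<\kappa\le10^{-4},\qquad \max_ja_j=0,\qquad |a_j|,\ \|c_j\|\le\kappa^{-3},\qquad \|H_j\|\le2 .\tag{2}$$

All norms are Euclidean or spectral, and $I_n$ is the identity matrix. Fix an integer $\nu\ge1$ and put

$$p=m+1,\quad \ell=\ln\frac1\kappa,\quad \tau=\frac{\kappa}{300p\ell},\quad \beta=\frac{\kappa^{3/\nu}}3,\quad \bar\omega=\frac{\beta\tau}{96\sqrt p},\quad N=2(p+1)^2 .\tag{3}$$

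**The potential.** For $\mu\in\Delta$ write $q_\mu=\sum_j\mu_jq_j$ and $H_\mu=\sum_j\mu_jH_j$. We add a multiplier $\gamma$ for a soft trust region $\|d\|^2\le r$, and we set

$$\lambda=(\mu,\gamma)\in\Lambda=\Delta\times[0,6],\qquad \Lambda^+=\Delta\times[3,6].$$

After eliminating $\mu_0$, we regard $\Lambda$ as a full-dimensional polytope in $R^p$ with $2p$ vertices. Define

$$A_\lambda(d)=q_\mu(d)+\frac\kappa2\|d\|^2+\frac\gamma2(\|d\|^2-r),\qquad K_\lambda=H_\mu+\gamma I_n,\qquad M_\lambda=K_\lambda+\kappa I_n .\tag{4}$$

Then $\nabla^2A_\lambda=M_\lambda$ and $\|M_\lambda\|\le9$ on $\Lambda$, while $K_\lambda\succeq I_n$ on $\Lambda^+$. The function $\lambda\mapsto A_\lambda(d)$ is affine, with gradient

$$Q(d)=\big(q_1(d)-q_0(d),\ \dots,\ q_m(d)-q_0(d),\ \tfrac12(\|d\|^2-r)\big).$$

A *state* consists of a vector $d$, a number $r\ge0$, and a polytope $\Pi$ with $\Lambda^+\subseteq\Pi\subseteq\Lambda$. Its potential is

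$$\Phi(d)=\tau\ln\Big(\frac1{\operatorname{vol}\Lambda}\int_\Pi e^{A_\lambda(d)/\tau}\,\mathrm d\lambda\Big),\tag{5}$$

where the dependence on $r$ and $\Pi$ is suppressed. The probability density on $\Pi$ proportional to $e^{A_\lambda(d)/\tau}$ is log-concave. Let $\bar\lambda=(\bar\mu,\bar\gamma)$ be its mean and $\Gamma\succ0$ its covariance matrix. Define

$$\mathscr E=\{\bar\lambda+\Gamma^{1/2}u:\|u\|\le\tfrac14\},\qquad \omega(s)=\big\|\Gamma^{1/2}\big(Q(d+s)-Q(d)\big)\big\| .\tag{6}$$

The $2p$ points $\bar\lambda\pm\frac14\Gamma^{1/2}e_i$ of $\mathscr E$, where $e_i$ are the coordinate vectors, are the *test points*.

We use three known facts.

(T1) If a real random variable $\xi$ has a log-concave density, mean $0$, and variance $1$, then its density is at most $1$, $\Pr(\xi\ge0)\ge1/e$, and $\Pr(|\xi|>u)\le e^{1-u}$ for $u\ge0$. One-dimensional marginals of log-concave densities are log-concave [22, Section 5].

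(T2) Any $N$ points of $R^p$, counted with multiplicity, have a *centerpoint* $h$: every closed half-space containing $h$ contains at least $N/(p+1)$ of the points [23, Section 1.4]. In particular, $h$ lies in their convex hull.

(T3) There is a polynomial $\pi$ of degree $O(\kappa^{-1/2}\ln(2/\beta))$ such that $|1-u\pi(u)|\le\beta$ on $[\kappa,9]$. One takes for $1-u\pi(u)$ a scaled Chebyshev polynomial [24, Section 6.11].

**The subspaces.** Let $D$ be a subspace, let $P$ be the orthogonal projector onto $D^\perp$, and put $\mathscr B=\sum_jPH_jD$. For each vector $b$ of a basis of $\mathscr B$, consider the recursion

$$z_0(\lambda)=0,\qquad z_{i+1}(\lambda)=z_i(\lambda)+\pi(PM_{\bar\lambda}P)\big(b-PM_\lambda z_i(\lambda)\big),\qquad 0\le i<\nu .\tag{7}$$

Here $\lambda$ is an indeterminate. Each $z_i$ is a polynomial in $\lambda\in R^p$ with at most $\binom{\nu+p}{p}$ vector coefficients, and we run (7) on these coefficients.

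Let $Z$ be the span of the coefficients of all the polynomials $z_\nu$. Let $Y$ consist of these coefficients, the basis of $\mathscr B$, and all vectors that are multiplied by the matrices $H_j$ while running (7). Put

$$U=\operatorname{span}\big(Y\cup PH_0Y\cup\dots\cup PH_mY\big)\subseteq D^\perp .\tag{8}$$

Finally, we compute the products on a basis of $U$. The restrictions of all the forms $H_j$ to $U$ and to $D+Z$ are then known.

## 3. Description of the Algorithm

The inner algorithm either finds a step that decreases $\max_jq_j$ or finds an approximately stationary pair.

**Algorithm 1** (inner iteration).

*Step 1.* Set $d=0$, $r=0$, $\Pi=\Lambda$, and $V=\{0\}$.

*Step 2.* If $\Phi(d)\le-\kappa$, go to Step 7. Otherwise compute $\bar\lambda$, $\Gamma$, and the test points.

*Step 3.* If $\bar\gamma>\kappa$, increase $r$ by $2\tau/\kappa$ and go to Step 2.

*Step 4.* Build a subspace.

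> *Step 4.1.* Set $D=\operatorname{span}\{d,\nabla q_0(d),\dots,\nabla q_m(d)\}$. Give each test point an empty list.
>
> *Step 4.2.* Compute $Z$ and $U$ from (7) and (8). If $K_\lambda$ is positive semidefinite on $U$ for every test point $\lambda$, go to Step 6.
>
> *Step 4.3.* Choose a test point $\lambda$ and a unit vector $v\in U$ with $v^TK_\lambda v<0$. Append $v$ to the list of $\lambda$, and enlarge $D$ by $v,H_0v,\dots,H_mv$. If this list now has $N$ members, go to Step 5. Otherwise go to Step 4.2.

*Step 5.* Cut. Let $v_1,\dots,v_N$ be the full list, and let $h$ be a centerpoint of the points $h_i=(v_i^TH_0v_i,\dots,v_i^TH_mv_i)$. Replace $\Pi$ by $\{(\mu,\gamma)\in\Pi:\mu^Th+\gamma\ge0\}$. Enlarge $V$ by $v_1,\dots,v_N$, and go to Step 2.

*Step 6.* Move. Let $s$ solve

$$\min\ A_{\bar\lambda}(d+s)-A_{\bar\lambda}(d)+\frac{12}\tau\omega(s)^2\quad\text{s.t.}\quad s\in D+Z,\quad \omega(s)\le\bar\omega .\tag{9}$$

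If $\omega(s)<\bar\omega$ and $\Phi(d+s)>-\kappa$, return the pair $(d+s,\hat\mu)$, where

$$\hat\lambda=(\hat\mu,\hat\gamma)=\bar\lambda+\frac{24}\tau\,\Gamma\big(Q(d+s)-Q(d)\big).\tag{10}$$

Otherwise replace $d$ by $d+s$ and go to Step 2.

*Step 7.* Correct. Let $V_0=V\cap\{d,\nabla q_0(d),\dots,\nabla q_m(d)\}^\perp$, and let $v$ minimize over $V_0$ the function

$$\chi(v)=\tau\ln\sum_{\lambda\text{ vertex of }\Lambda}\exp\frac{A_\lambda(d)+\frac12v^TK_\lambda v}{\tau}.\tag{11}$$

Return the step $y=d+v$.

The outer algorithm applies Algorithm 1 to rescaled Taylor models.

**Algorithm 2** (outer iteration).

*Step 1.* Choose $x_1\in R^n$, a tolerance $\varepsilon\in(0,1]$, an integer $\nu\ge1$, and the constant $L\ge1$ of Section 4. Set $\kappa=10^{-4}\sqrt{\varepsilon/L}$, $\rho=\kappa/40$, and $k=1$.

*Step 2.* Put $F_j=(g_j-\theta(x_k))/L$ for $j\in I$. If $\theta(x_k)=0$, put $F_0=(f-f(x_k))/L$ (an $f$-type iteration). Otherwise put $F_0=F_1$ (an $h$-type iteration).

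*Step 3.* Run Algorithm 1 with $a_j=F_j(x_k)/\rho^2$ and $c_j=\nabla F_j(x_k)/\rho$. Answer its product requests by (12) below.

*Step 4.* If it returns a step $y$, set $x_{k+1}=x_k+\rho y$, increase $k$ by one, and go to Step 2.

*Step 5.* If it returns a pair $(d,\mu)$, set $x=x_k+\rho d$. In an $h$-type iteration, add $\mu_0$ to $\mu_1$ and then set $\mu_0=0$. Stop with $(x,\mu)$.

Within one call of Algorithm 1, let $u_1,u_2,\dots$ be obtained by orthonormalizing the requested vectors in order, omitting dependent ones. Let $P_i$ project onto $\{u_1,\dots,u_{i-1}\}^\perp$, and put $\rho_i=2^{-i}\rho$. The answer for $H_ju_i$ is

$$w_{ij}=P_i\,\frac{\nabla F_j(x_k+\rho_iu_i)-\nabla F_j(x_k)}{\rho_i}+\sum_{l<i}(u_i^Tw_{lj})\,u_l ,\tag{12}$$

and requests are answered by linearity. Thus each product costs at most one evaluation.

*Remark 3.* The steps of Algorithm 1 are well defined. The feasible set of (9) contains $0$, and it is compact because $\Gamma\succ0$ and the last component of $Q$ is coercive. The function (11) is coercive because some vertices have $\gamma=6$. The entries of $h$ lie in $[-2,2]$, so every cut preserves $\Lambda^+$.

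*Remark 4.* Apart from the products, every operation in Algorithm 1 uses only known data and needs no evaluation. All choices are made by a fixed deterministic rule.

## 4. Global Complexity of the Algorithm

Let
$$X=\{x:\theta(x)<\theta(x_1)\}\cup\{x:\theta(x)=\theta(x_1),\ f(x)\le f(x_1)\}.$$

**Assumptions**

(A1) On $X$, the quantities $|f-f(x_1)|$, $|g_j|$, $\|\nabla f\|$, and $\|\nabla g_j\|$ are at most $L$.

(A2) The functions $f$ and $g_j$ are twice continuously differentiable. On each closed unit ball centered in $X$, their Hessians have norm at most $L$ and are $L$-Lipschitz.

These assumptions hold for some $L$ whenever $X$ is bounded and the functions are three times continuously differentiable. We first analyze Algorithm 1, assuming only (2) and exact products. The first lemma collects the properties of the potential.

**Lemma 5.** *The following statements hold in every state.*

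(i) *Each closed half-space that meets $\mathscr E$ has probability at least $1/10$. Moreover, $\mathscr E\subseteq\Pi$.*

(ii) *If $\omega(s)\le\tau/2$, then $\Phi(d+s)\le\Phi(d)+A_{\bar\lambda}(d+s)-A_{\bar\lambda}(d)+6\omega(s)^2/\tau$.*

(iii) *$\Phi(d)\le A_{\bar\lambda}(d)$.*

(iv) *Let $r\le9$ and $\alpha=\max_{\lambda\in\Pi}A_\lambda(d)$. If $\Phi(d)\le0$, then $\alpha\le\kappa/16$. If $\Phi(d)\le-\kappa$, then $\alpha\le-31\kappa/32$.*

*Proof.* (i) Such a half-space contains the event $\{\xi\ge1/4\}$ for some standardized marginal $\xi$. By (T1), this event has probability at least $1/e-1/4>1/10$. A point of $\mathscr E\setminus\Pi$ would lie in a closed half-space of probability zero, which is impossible.

(ii) The tail bound in (T1) gives $\mathbb E|\xi|^i\le e\,i!$. Hence, for $|u|\le1/2$,
$$\mathbb Ee^{u\xi}\le1+e\sum_{i\ge2}|u|^i\le e^{6u^2}.$$
By (5),
$$\Phi(d+s)-\Phi(d)=A_{\bar\lambda}(d+s)-A_{\bar\lambda}(d)+\tau\ln\mathbb E\exp\frac{(\lambda-\bar\lambda)^T(Q(d+s)-Q(d))}\tau .$$
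The exponent has mean zero and standard deviation $\omega(s)/\tau$, which proves the claim.

(iii) Jensen's inequality gives
$$e^{-A_{\bar\lambda}(d)/\tau}\le\mathbb Ee^{-A_\lambda(d)/\tau}=\frac{\operatorname{vol}\Pi}{\operatorname{vol}\Lambda}\,e^{-\Phi(d)/\tau}\le e^{-\Phi(d)/\tau}.$$

(iv) For $\lambda\in\Lambda^+$ and any $d$, (2) implies
$$A_\lambda(d)\ge-\kappa^{-3}-\kappa^{-3}\|d\|+\tfrac12\|d\|^2-27\ge-\kappa^{-6}.$$
Let $\lambda^*$ attain $\alpha$. The set $(1-\kappa^8)\lambda^*+\kappa^8\Lambda^+$ lies in $\Pi$ and has volume $\frac12\kappa^{8p}\operatorname{vol}\Lambda$. On this set, $A_\lambda(d)\ge(1-\kappa^8)\alpha-\kappa^2$. Therefore
$$(1-\kappa^8)\alpha\le\Phi(d)+\kappa^2+\tau(8p\ell+\ln2)\le\Phi(d)+\kappa/32 ,$$
and both claims follow. □

We call a passage from Step 2 back to Step 2 a *round*. The next lemma bounds the number of rounds.

**Lemma 6.** *Throughout Algorithm 1, $\Phi(d)\le0$ and $r\le9$. In Step 6, $\Phi(d+s)\le\Phi(d)$. The number of rounds is $O(p^2\ell\,\kappa^{-6/\nu})$.*

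*Proof.* Initially $A_\lambda(0)=q_\mu(0)\le0$, so $\Phi\le0$. We examine the three kinds of rounds.

Step 3 multiplies the integrand in (5) by $e^{-\gamma/\kappa}\le1$. By (T1), $\gamma\ge\bar\gamma>\kappa$ with probability at least $1/e$. So $\Phi$ changes by at most
$$\tau\ln\big(1-e^{-1}(1-e^{-1})\big)\le-\tau/4.$$

In Step 5, the test point $(\mu,\gamma)$ that owns the full list satisfies $\mu^Th_i+\gamma<0$ for every $i$. Hence $\mu^Th+\gamma<0$. The discarded region therefore contains a closed half-space that meets $\mathscr E$. By Lemma 5(i), $\Phi$ decreases by at least $\tau/10$.

In Step 6, the optimal value of (9) is at most zero. Lemma 5(ii) gives
$$\Phi(d+s)\le\Phi(d)-6\omega(s)^2/\tau .$$
If $\omega(s)=\bar\omega$, the decrease is at least $\beta^2\tau/(1536p)$. If $\omega(s)<\bar\omega$, the algorithm either returns at once or proceeds through Step 2 to Step 7.

Every round starts with $\Phi>-\kappa$. Hence there are $O(p\kappa/(\beta^2\tau))$ rounds, which is the stated bound. At most $4\kappa/\tau+1$ of them increase $r$, so $r\le8+2\tau/\kappa\le9$. □

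A low potential controls $A_\lambda(d)$ only for $\lambda\in\Pi$. We now show that Step 7 extends this control to the multipliers that were cut off.

**Lemma 7.** *A step $y$ returned in Step 7 satisfies*

$$\max_jq_j(y)+3\big[\|y\|^2-9\big]_+\le-\kappa/2 .\tag{13}$$

*Proof.* We first claim that, for each $\lambda=(\mu,\gamma)\in\Lambda\setminus\Pi$, the form $K_\lambda$ is negative definite on a subspace of $V$ of dimension $2p+2$.

Indeed, $\mu^Th+\gamma<0$ for some cut. Apply (T2) to the half-space $\{h':\mu^Th'\le\mu^Th\}$. At least $N/(p+1)=2p+2$ vectors of that cut satisfy
$$v_i^TK_\lambda v_i=\mu^Th_i+\gamma<0.$$
Each vector in a list is orthogonal to $v',H_0v',\dots,H_mv'$ for all earlier members $v'$, because $U\subseteq D^\perp$. Thus the $v_i$ are orthonormal and $v_i^TK_\lambda v_l=0$ for $i\ne l$. This proves the claim.

Now let $v$ minimize (11). Give each vertex of $\Lambda$ a weight proportional to its term in (11), and let $\lambda\in\Lambda$ be the weighted mean of the vertices. The first-order condition says that $K_\lambda v\perp V_0$, so $v^TK_\lambda v=0$.

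The Hessian of $\chi$ at $v$ is $K_\lambda+W$, where $\tau W$ is the weighted covariance of the vectors $K_{\lambda'}v$ over the vertices $\lambda'$. Since $\lambda'\mapsto K_{\lambda'}v$ is affine on $R^p$, the rank of $W$ is at most $p$. By the second-order condition, $K_\lambda$ is positive semidefinite on $V_0\cap\ker W$. This subspace has codimension at most $(p+1)+p$ in $V$. The claim therefore implies $\lambda\in\Pi$.

The value $\chi(v)$ equals the weighted mean of the numbers $A_{\lambda'}(d)+\frac12v^TK_{\lambda'}v$ plus $\tau$ times the entropy of the weights. By Lemma 5(iv),
$$\chi(v)\le A_\lambda(d)+\tau\ln(2p)\le-\tfrac{31}{32}\kappa+\tau\ln(2p)\le-\kappa/2 .$$
Since $v\in V_0$, every vertex $\lambda'=(\mu',\gamma')$ satisfies
$$q_{\mu'}(y)+\frac\kappa2\|d\|^2+\frac{\gamma'}2(\|y\|^2-r)=A_{\lambda'}(d)+\frac12v^TK_{\lambda'}v\le\chi(v).$$
Maximizing over the vertices and using $r\le9$ gives (13). □

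The next lemma shows that stationarity on $D+Z$ implies approximate stationarity on $R^n$, for all multipliers near the mean.

**Lemma 8.** *Suppose that the test in Step 4.2 is passed. Let $\lambda=\bar\lambda+\Gamma^{1/2}u$ with $\|u\|\le\beta/(4\sqrt p)$. If $s\in D+Z$ and $\nabla A_\lambda(d+s)\perp D+Z$, then*
$$\|\nabla A_\lambda(d+s)\|\le120\kappa^2\|s\| .$$

*Proof.* Let $M$ and $\bar M$ be the compressions of $M_\lambda$ and $M_{\bar\lambda}$ to $U$, and let $I_U$ be the identity on $U$. The compressions at the test points have the form $\bar M\pm G_i$, and the test gives $\bar M\pm G_i\succeq\kappa I_U$. Consequently,
$$\bar M\succeq\kappa I_U,\qquad\|\bar M^{-1/2}G_i\bar M^{-1/2}\|\le1.$$
We have $M=\bar M+\sum_i4u_iG_i$ and $\sum_i|4u_i|\le\beta<1$. Hence
$$\kappa I_U\preceq M,\bar M\preceq9I_U,\qquad \bar M^{-1/2}M\bar M^{-1/2}=I_U+G,\quad\|G\|\le\beta .$$

Write $s=s_D+z$ with $s_D\in D$ and $z\in Z$, and put $b=-PM_\lambda s_D$. Then $b\in\mathscr B\subseteq U$ and $\|b\|\le9\|s\|$. By Step 4.1, $\nabla A_\lambda(d)\in D$. By hypothesis, $\nabla A_\lambda(d+s)\in D^\perp$. Also $PM_\lambda z\in U$ by (8). With $z^*=M^{-1}b$, it follows that
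$$\nabla A_\lambda(d+s)=PM_\lambda z-b=M(z-z^*).$$
This vector is orthogonal to $Z$. So $z$ is the point of $Z$ nearest to $z^*$ in the norm $\|w\|_M=(w^TMw)^{1/2}$.

By linearity in $b$, recursion (7) for this $b$ and $\lambda$ produces a vector $z_\nu\in Z$. By (8), the recursion is unchanged when its matrices are replaced by their compressions to $U$. Thus
$$z_{i+1}-z^*=\big(I_U-\pi(\bar M)M\big)(z_i-z^*).$$
By (T3), the iteration matrix has $\bar M$-norm
$$\|I_U-\bar M\pi(\bar M)(I_U+G)\|\le\beta+(1+\beta)\beta\le3\beta=\kappa^{3/\nu}.$$
Therefore $\|z_\nu-z^*\|_{\bar M}\le\kappa^3\|z^*\|_{\bar M}\le3\kappa^2\|b\|$. Since $M\preceq2\bar M$, we conclude that
$$\|M(z-z^*)\|\le3\|z-z^*\|_M\le3\|z_\nu-z^*\|_M\le9\sqrt2\,\kappa^2\|b\|\le120\kappa^2\|s\| .\qquad\square$$

**Lemma 9.** *A pair $(d^+,\hat\mu)$ returned in Step 6 satisfies $\hat\mu\in\Delta$ and*

$$\|d^+\|\le4,\qquad\|\nabla q_{\hat\mu}(d^+)\|\le11\kappa,\qquad\max_jq_j(d^+)\le14,\qquad q_{\hat\mu}(d^+)\ge-1 .\tag{14}$$

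*Proof.* Here $d^+=d+s$ and $\omega(s)<\bar\omega$. The first-order condition for (9) is therefore $\nabla A_{\hat\lambda}(d^+)\perp D+Z$. By (10), $\hat\lambda=\bar\lambda+\Gamma^{1/2}u$ with
$$\|u\|\le24\bar\omega/\tau=\beta/(4\sqrt p).$$
So both $\hat\lambda$ and $2\bar\lambda-\hat\lambda$ lie in $\mathscr E\subseteq\Pi$. Since Step 3 was passed, $0\le\hat\gamma\le2\bar\gamma\le2\kappa$.

By Lemmas 6 and 5(iv), $A_\lambda(d)$ and $A_\lambda(d^+)$ are at most $\kappa/16$ on $\Pi$. By Lemma 5(iii) and (ii),
$$A_{\bar\lambda}(d)\ge\Phi(d)>-\kappa,\qquad A_{\bar\lambda}(d^+)\ge\Phi(d^+)-6\bar\omega^2/\tau\ge-\kappa-\tau .$$
Hence
$$A_{\hat\lambda}(d^+)=2A_{\bar\lambda}(d^+)-A_{2\bar\lambda-\hat\lambda}(d^+)\ge-3\kappa .$$
Comparing $\hat\lambda$ with $(\hat\mu,6)\in\Pi$ gives $\frac12(6-\hat\gamma)(\|d^+\|^2-r)\le4\kappa$, so $\|d^+\|^2\le10$. The same comparison for $\bar\lambda$ gives $\|d\|^2\le10$. Thus $\|s\|\le7$, and Lemma 8 yields $\|\nabla A_{\hat\lambda}(d^+)\|\le840\kappa^2\le\kappa$.

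From (4) we now obtain
$$\|\nabla q_{\hat\mu}(d^+)\|\le\kappa+3\sqrt{10}\,\kappa\le11\kappa,\qquad q_{\hat\mu}(d^+)\ge-18\kappa\ge-1 .$$
Finally, take $\mu$ to be the $j$th vertex of $\Delta$ and $\gamma=3$. This multiplier lies in $\Pi$, so $q_j(d^+)\le\kappa/16+3r/2\le14$. □

**Theorem 10.** *Under* (2), *Algorithm 1 returns a step satisfying* (13) *or a pair satisfying* (14). *The number of products is*

$$O\Big(p^{11}\binom{\nu+p}{p}\,\ell\,(\nu+\ell)\,\kappa^{-1/2-6/\nu}\Big),\tag{15}$$

*with an absolute implied constant.*

*Proof.* In one round, Step 4.2 is executed at most $2pN=O(p^3)$ times. Hence $\dim D=O(p^4)$ and $\dim\mathscr B=O(p^5)$.

By (T3) and the identity $\nu\ln(2/\beta)=\nu\ln6+3\ell$, running (7) for one vector $b$ takes $O(T)$ products, where
$$T=\binom{\nu+p}{p}(\nu+\ell)\kappa^{-1/2}.$$
Thus $|Y|=O(p^5T)$ and $\dim U=O(p^6T)$, and a round takes $O(p^9T)$ products. Lemmas 6, 7, and 9 complete the proof. □

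We turn to Algorithm 2 and assume (A1) and (A2) from now on. The following lemma removes the finite difference errors from the analysis.

**Lemma 11.** *Let $x_k\in X$. There are symmetric matrices $H_j$ with $\|H_j-\nabla^2F_j(x_k)\|\le\rho$ for which* (2) *holds and all answers* (12) *in iteration $k$ are exact products. In particular, Theorem 10 applies to this call of Algorithm 1.*

*Proof.* Fix $j$ and write $G=\nabla^2F_j(x_k)$. Put $\zeta_i=P_i(w_{ij}-Gu_i)$. By (A2), $\|\zeta_i\|\le\rho_i/2$. The symmetric matrix
$$E_i=\zeta_iu_i^T+u_i\zeta_i^T-(u_i^T\zeta_i)u_iu_i^T$$
satisfies $\|E_i\|\le2\|\zeta_i\|\le\rho_i$, $E_iu_i=\zeta_i$, and $E_iu_l=0$ for $l<i$.

Let $H^{(i)}=G+\sum_{l\le i}E_l$, so that $\|H^{(i)}-G\|\le\rho$. We show by induction that $H^{(i)}u_l=w_{lj}$ for $l\le i$. Only $l=i$ needs checking. For $l<i$, symmetry gives
$$u_l^TH^{(i)}u_i=u_i^Tw_{lj}=u_l^Tw_{ij}.$$
Also $P_iE_lu_i=0$ for $l<i$, so $P_iH^{(i)}u_i=P_iGu_i+\zeta_i=P_iw_{ij}$. This completes the induction.

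These matrices have norm at most $2$. By construction, $\max_ja_j=0$. By (A1), $|a_j|\le2/\rho^2\le\kappa^{-3}$ and $\|c_j\|\le1/\rho\le\kappa^{-3}$. So every finite initial part of the run is an exact run on data satisfying (2). The number of requests therefore cannot exceed (15), and we take the matrices obtained after the last request. □

**Theorem 12.** *Suppose that* (A1) *and* (A2) *hold. Put $\ell_\varepsilon=\ln(2L/\varepsilon)$. Algorithm 2 stops after at most*

$$C\,(m+1)^{11}\binom{\nu+m+1}{\nu}\,\ell_\varepsilon\,(\nu+\ell_\varepsilon)\Big(\frac L\varepsilon\Big)^{7/4+3/\nu}\tag{16}$$

*evaluations, where $C$ is an absolute constant. Its output $(x,\mu)$ satisfies* (1) *and at least one of the following.*

(A) *$\theta(x)\le\varepsilon$, so $x$ is an $\varepsilon$-Fritz John point.*

(B) *$\mu_0=0$, so $x$ is an $\varepsilon$-stationary point of the violation.*

*If $x_1$ is feasible, then* (A) *holds.*

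*Proof.* Suppose that $x_k\in X$, and take the matrices of Lemma 11. For $\rho\|d\|\le1$, Taylor's theorem gives

$$\big|\rho^{-2}F_j(x_k+\rho d)-q_j(d)\big|\le\frac\rho6\|d\|^3+\frac\rho2\|d\|^2,\tag{17}$$

$$\big\|\rho^{-1}\nabla F_j(x_k+\rho d)-\nabla q_j(d)\big\|\le\frac\rho2\|d\|^2+\rho\|d\| .\tag{18}$$

For $\|d\|\le4$, the right-hand sides are at most $19\rho$ and $12\rho$, respectively.

Suppose first that Algorithm 1 returns a step $y$. Applying (13) to an index with $a_j=0$ gives $2\|y\|^2\le\|y\|/\rho+27$. Since $27\rho^2\le1$, this implies $\rho\|y\|\le1$. If $\|y\|>4$, the right-hand side of (17) is at most $\|y\|^2\le3(\|y\|^2-9)$. Whether or not $\|y\|>4$, (13) therefore yields
$$\max_jF_j(x_{k+1})\le\rho^2(-\kappa/2+19\rho)=-\rho^3 .$$
In an $h$-type iteration, this gives $\theta(x_{k+1})\le[\theta(x_k)-L\rho^3]_+$. In an $f$-type iteration, $x_{k+1}$ is feasible and $f(x_{k+1})\le f(x_k)-L\rho^3$.

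In both cases $x_{k+1}\in X$, and all $h$-type iterations precede all $f$-type iterations. By (A1), there are at most $3\rho^{-3}+2$ iterations. Multiplying this number by (15) proves (16).

In the last iteration, Algorithm 1 returns a pair $(d,\hat\mu)$. From (14), (17), and (18),
$$\Big\|\sum_{j=0}^m\hat\mu_j\nabla F_j(x)\Big\|\le452\rho^2,\qquad\max_jF_j(x)\le15\rho^2,\qquad\sum_{j=0}^m\hat\mu_jF_j(x)\ge-2\rho^2 .$$
Since $452L\rho^2\le\varepsilon$, the first inequality of (1) holds. For either type of iteration, the other two estimates give
$$\theta(x)\le\theta(x_k)+15L\rho^2,\qquad\sum_{j\in I}\mu_jg_j(x)\ge\theta(x_k)-17L\rho^2 .$$
The left-hand side of the second inequality of (1) equals $\theta(x)-\sum_{j\in I}\mu_jg_j(x)$, so it is at most $32L\rho^2\le\varepsilon$.

A final $f$-type iteration gives (A), and a final $h$-type iteration gives (B). If $x_1$ is feasible, all iterations are of $f$-type. □

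**Corollary 13.** *Under* (A1) *and* (A2), *the conclusion of Theorem 12 is reached within the following numbers of evaluations.*

(i) *With $\nu=\lceil\ell_\varepsilon\rceil$, at most $C_m(L/\varepsilon)^{7/4}\ell_\varepsilon^{\,m+3}$, where $C_m$ depends only on $m$.*

(ii) *With $\nu=\lceil4/\delta\rceil$ and $\delta>0$, at most $C_\delta\,m^{11+\lceil4/\delta\rceil}(L/\varepsilon)^{7/4+\delta}$, where $C_\delta$ depends only on $\delta$.*

*Proof.* In (i), $(L/\varepsilon)^{3/\nu}\le e^3$ and the binomial coefficient is at most $(\nu+1)^{m+1}$. In (ii), it is at most $(m+2)^\nu$, while $3/\nu\le3\delta/4$. The remaining factor $(L/\varepsilon)^{\delta/4}$ absorbs the logarithms. □

To obtain KKT points we add a uniform extended Mangasarian–Fromovitz condition.

(A3) There is $\sigma\in(0,1]$ such that, for all $x\in X$ and all $w\ge0$ with $\sum_{j\in I}w_j=1$,
$$\Big\|\sum_{j\in I}w_j\nabla g_j(x)\Big\|+\sum_{j\in I}w_j\big(\theta(x)-g_j(x)\big)\ge\sigma .$$

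By compactness, (A3) holds if $X$ lies in a compact set on which the gradients $\{\nabla g_j(x):g_j(x)=\theta(x)\}$ are positively independent. This is weaker than the linear independence assumed in [1].

**Theorem 14.** *Suppose that* (A1)–(A3) *hold, and let $\eta\in(0,1]$. Run Algorithm 2 with $\varepsilon=\sigma^2\eta/(200L^2)$. Then $\mu_0>0$, and the multipliers $\lambda_j=\mu_j/\mu_0$ satisfy*

$$\Big\|\nabla f(x)+\sum_{j\in I}\lambda_j\nabla g_j(x)\Big\|\le\eta,\qquad\theta(x)\le\eta,\qquad\sum_{j\in I}\lambda_j|g_j(x)|\le\eta .\tag{19}$$

*In particular, for fixed $m$, $L$, and $\sigma$, an $\eta$-KKT point is found in $O(\eta^{-7/4}\ln^{m+3}(2/\eta))$ evaluations.*

*Proof.* The output $x$ is within $4\rho$ of $x_k\in X$. On the segment between them, all gradients have norm at most $2L$. So the left-hand side of (A3) changes by at most $20L\rho\le\sigma/2$ between $x_k$ and $x$.

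If $\mu_0<1$, apply this with $w_j=\mu_j/(1-\mu_0)$. By (1),
$$(1-\mu_0)\sigma/2\le2\varepsilon+2L\mu_0 .$$
This inequality is trivial if $\mu_0=1$. Since $\varepsilon\le\sigma/8$, we obtain $\mu_0\ge\sigma/(10L)$.

By (1), the first two quantities in (19) are at most $\varepsilon/\mu_0\le\eta$. Since $|g_j|\le(\theta-g_j)+\theta$, the third is at most $(\varepsilon+\theta(x))/\mu_0\le2\varepsilon/\mu_0^2\le\eta$. The evaluation bound follows from Corollary 13(i). □

## 5. Sharpness of the Exponent

We use the following case of the main theorem of Zhou [10]. There are $c,\varepsilon_0>0$ with this property. For each $\varepsilon\le\varepsilon_0$ and each deterministic first-order method started at $0$, there are a dimension $n$ and a smooth $f:R^n\to R$ on which the method needs at least $c\varepsilon^{-7/4}$ evaluations to reach $\|\nabla f\|\le\varepsilon$. The function satisfies $f(0)-\inf f\le1$, and its gradient and Hessian are $1$-Lipschitz.

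**Theorem 15.** *Fix $m\ge1$, $L\ge2$, and $\sigma\in(0,1]$. Over problems of all dimensions that satisfy* (A1) *and* (A2), *the deterministic worst-case number of evaluations needed to reach the conclusion of Theorem 12 is $\varepsilon^{-7/4}$ up to a factor polylogarithmic in $1/\varepsilon$. Under* (A1)–(A3), *the same holds for* (19) *with $\eta=\varepsilon$.*

*Proof.* The upper bounds are Corollary 13(i) and Theorem 14.

For the lower bound, take $f$ as above, $x_1=0$, and $g_j\equiv-1$. Then $X=\{x:f(x)\le f(0)\}$, and on this set $\|\nabla f\|^2\le2(f-\inf f)\le2$. Hence (A1)–(A3) hold. For $\varepsilon\le1/2$, condition (1) forces $\mu_0\ge1/2$ and so $\|\nabla f(x)\|\le2\varepsilon$. Condition (19) forces $\|\nabla f(x)\|\le\varepsilon$. Counting the output as one more query, the cited theorem gives $\Omega(\varepsilon^{-7/4})$ evaluations in both cases. □

## 6. Conclusion

For a fixed number of inequality constraints, and under (A1) and (A2), the dimension-free first-order complexity of reaching (1) has the same exponent $7/4$ as in unconstrained optimization. No constraint qualification is needed for this, and uniform positive independence suffices for KKT points.

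The result concerns evaluation complexity. The method assumes exact arithmetic and a known bound $L$, its constants are large, and it solves the nonconvex auxiliary problems (9) and (11) exactly. For fixed $m$ these problems have dimension polylogarithmic in $1/\varepsilon$, but we claim no bound on arithmetic cost and report no numerical tests. Complementarity is measured in the product form (1) or (19), and we make no claim about the step-length stopping test of [1]. We do not know whether a bound with exponent exactly $7/4$ can be polynomial in both $m$ and $\ln(1/\varepsilon)$.

## References

[1] Z.Jin, "A globally convergent line search filter SQP method for inequality constrained optimization," *Journal of Applied Mathematics*, 2013.

[2] J. F. A. D. O. Pantoja and D. Q. Mayne, "Exact penalty function algorithm with simple updating of the penalty parameter," *Journal of Optimization Theory and Applications*, vol. 69, pp. 441–467, 1991.

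[3] R. Fletcher and S. Leyffer, "Nonlinear programming without a penalty function," *Mathematical Programming*, vol. 91, pp. 239–269, 2002.

[4] A. Wächter and L. T. Biegler, "Line search filter methods for nonlinear programming: motivation and global convergence," *SIAM Journal on Optimization*, vol. 16, pp. 1–31, 2005.

[5] C. Cartis, N. I. M. Gould, and P. L. Toint, "On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming," *SIAM Journal on Optimization*, vol. 21, pp. 1721–1739, 2011.

[6] C. Cartis, N. I. M. Gould, and P. L. Toint, "On the complexity of finding first-order critical points in constrained nonlinear optimization," *Mathematical Programming*, vol. 144, pp. 93–106, 2014; corrigendum, vol. 161, 2017.

[7] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "'Convex until proven guilty': dimension-free acceleration of gradient descent on non-convex functions," in *Proceedings of ICML*, 2017.

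[8] H. Li and Z. Lin, "Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity," *Journal of Machine Learning Research*, vol. 24, 2023.

[9] N. Marumo and A. Takeda, "Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians," arXiv:2303.01073.

[10] D. Zhou, "Sharp first-order lower bounds for higher-order smooth nonconvex optimization," arXiv:2606.05438, 2026.

[11] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, "Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization," arXiv:2610.00245, 2026.

[12] Y. Xie and S. J. Wright, "Complexity of a projected Newton-CG method for optimization with bounds," *Mathematical Programming*, vol. 207, 2024.

[13] C. Criscitiello and N. Boumal, "An accelerated first-order method for non-convex optimization on manifolds," *Foundations of Computational Mathematics*, vol. 23, 2023.

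[14] O. Hinder and Y. Ye, "Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints," arXiv:1807.00404.

[15] "The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness," arXiv:2612.32206, 2026.

[16] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, 1997.

[17] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier," in *Proceedings of COLT*, 2015.

[18] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *Journal of the ACM*, vol. 51, pp. 540–556, 2004.

[19] A. Cohen and R. DeVore, "Approximation of high-dimensional parametric PDEs," *Acta Numerica*, vol. 24, pp. 1–159, 2015.

[20] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, 2000.

[21] E. Knill, R. Laflamme, and L. Viola, "Theory of quantum error correction for general noise," *Physical Review Letters*, vol. 84, pp. 2525–2528, 2000.

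[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, pp. 307–358, 2007.

[23] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[24] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd edition, SIAM, 2003.
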